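# Conic Optimization for Quadratic Regression with an Arbitrary Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies quadratic regression under sparse noise when the measurement matrices are Gaussian and share a sparsity pattern or, more generally, a variance profile. For a state of dimension $n$, it is known that $O(n)$ measurements suffice if the pattern is full or has $O(n)$ entries. We prove that $O(n)$ measurements suffice on every pattern and every profile, for real and complex states, with a constant fraction of adversarial errors. The method is a linearly convergent sequence of semidefinite programs. It needs no information about signs or phases, only the energy of the state around each node up to a constant factor. For a uniformly random unit state, it needs no prior knowledge and at most $O(n\log n)$ measurements. If the magnitudes of a real state are known and there are no errors, one semidefinite program and $(4+o(1))n$ measurements suffice. In contrast, there is a pattern on which the standard penalized semidefinite relaxation needs $\Omega(n^2)$ measurements for every choice of objective, even if each entry of the state is known to within one percent.

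**Keywords:** quadratic regression, semidefinite programming, sparse noise, Gaussian width

## 1. Introduction

Quadratic regression asks for an unknown state $x$ of dimension $n$, given measurements

$$y_r=x^*M_rx+\eta_r,\qquad r=1,\dots,m, \tag{1}$$

where the Hermitian matrices $M_r$ are known and $\eta$ is sparse with entries of arbitrary size. In a networked system, the product $x_i\bar x_j$ enters the measurements only if nodes $i$ and $j$ are linked. The matrices $M_r$ then have a common sparsity pattern.

Molybog, Madani and Lavaei (2020) estimate $xx^*$ by the penalized program

$$\underset{W\succeq0}{\text{minimize}}\quad\langle M,W\rangle+\mu\sum_{r=1}^m|y_r-\langle M_r,W\rangle|, \tag{2}$$

where $M$ is built from a guess of $x$. They also study a second-order cone version that constrains only the $2\times2$ principal submatrices. Their stochastic theory for (2) assumes that $[M_1x\ \cdots\ M_mx]$ is standard Gaussian. Their synthetic experiments use a different model: Gaussian matrices supported on a common pattern. We ask how the number of measurements needed in that model depends on the pattern.

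The two extremes are understood. If the pattern has $O(n)$ entries, as in those experiments, each entry can be treated as a separate unknown. Linear $\ell_1$ decoding then needs $O(n)$ measurements and corrects any fraction of errors below $0.239$ (Dwork et al., 2007). If the pattern is full, restricted isometry again gives $O(n)$ (Candès and Plan, 2011), including with outliers (Li et al., 2020). Similar results hold for phase retrieval (Hand, 2017; Duchi and Ruan, 2019).

Neither argument covers the patterns in between. A single missing pair $(i,j)$ hides the rank-two matrix $e_ie_j^T+e_je_i^T$ from every measurement, so restricted isometry fails. The standard guarantees for correlated Gaussian designs scale inversely with the smallest eigenvalue of the covariance (Wainwright, 2019, Chapter 10), which is zero here.

Several neighboring results are relevant. Chandrasekaran et al. (2012, Proposition 4.3) recover a rank-one sign matrix from $O(n)$ Gaussian measurements on the full pattern. For direct observations of the entries, Gao and Zhang (2022) obtain optimal phase synchronization rates on Erdős–Rényi graphs. The bounds of McRae and Boumal (2024) hold on general graphs, concern the whole matrix, and depend on the spectral gap. Max-norm arguments (Srebro and Shraibman, 2005) apply to every graph, but give a squared error of order $\sigma\sqrt{n|E|}$ on $|E|$ edges with noise level $\sigma$, whereas the parametric order is $\sigma^2n$.

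Our main tool comes from online learning. Christiano (2014) used the log-determinant regularizer to remove a logarithm from the regret of online max-cut, and Abernethy et al. (2012) bound regret through the local norms of a barrier. Lemma 4 below is a Gaussian version of those arguments. We combine it with a new relaxation whose width is controlled at every scale around the true state.

### 1.1 Contributions and Organization

Section 2 sets up the model, and Section 3 introduces the relaxation and bounds its width. Section 4 contains the main result, Theorem 6. To our knowledge, it is the first guarantee for an efficient method with $O(n)$ measurements that holds for all patterns and profiles, with no dependence on degrees, spectral gaps or ratios of variances. The same section treats recovery without prior knowledge, denoising, and known magnitudes. Section 5 shows that one solve of (2) cannot achieve the guarantee of Theorem 6.

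### 1.2 Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\mathbb H^n$ is the space of Hermitian $n\times n$ matrices over $\mathbb K$. All inner products are real: $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The number of nonzero entries is $\|\cdot\|_0$. For a nonnegative matrix $S=(s_{ij})$, let

$$\|W\|_S^2=\sum_{i,j}s_{ij}|W_{ij}|^2,$$

with associated bilinear form $\langle\cdot,\cdot\rangle_S$. The Gaussian width of a set $T$ in a Euclidean space is $w(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$, where $g$ is standard Gaussian. The letter $C$ denotes absolute constants that may change between occurrences.

## 2. Problem Formulation and Preliminaries

Fix a symmetric nonnegative matrix $S$, called the *profile*. The matrices $M_1,\dots,M_m\in\mathbb H^n$ are independent and centered Gaussian, with

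$$\mathbb E\langle M_r,W\rangle^2=\|W\|_S^2\qquad\text{for all }W\in\mathbb H^n.$$

Real matrices with standard normal entries on the diagonal and on the edges of a graph correspond to $s_{ii}=1$, $s_{ij}=2$ on edges, and $s_{ij}=0$ elsewhere.

Put $X=xx^*$ and $\mathcal A(W)=(\langle M_r,W\rangle)_{r\le m}$. We allow dense noise $\omega$ in addition to the sparse noise:

$$y=\mathcal A(X)+\eta+\omega.$$

The data depend only on the entries of $X$ in the pattern, so we measure error in $\|\cdot\|_S$. We call $\eta$ *admissible* under whichever of the following two models is in force.

- **Adaptive errors.** The vector $\eta$ is arbitrary subject to $\|\eta\|_0\le\beta m$. Define $\theta$ by $\mathbb P(|\gamma|>\theta)=\beta$ for a standard normal $\gamma$, and set $c_\beta=\sqrt{2/\pi}\,(1-2e^{-\theta^2/2})$.
- **Oblivious locations.** The support of $\eta$ lies in a set $\mathcal B$ of size at most $\beta m$ that is independent of the matrices. The values are arbitrary. Set $c_\beta=\sqrt{2/\pi}\,(1-2\beta)$.

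We assume $c_\beta>0$. This means $\beta<0.239\ldots$ in the first model, which is the threshold of Dwork et al. (2007), and $\beta<1/2$ in the second.

To describe the prior knowledge, split $S=D+R$ into nonnegative matrices, not necessarily symmetric. The entries in the support of $R$ will be counted as separate unknowns. The main case is $R=0$. Let $\mathcal I$ index the nonzero rows of $D$, and put $D_i=\operatorname{diag}(\sqrt{d_{i1}},\dots,\sqrt{d_{in}})$.

**Definition 1** *The local energies of $x$ are known within a factor $\kappa\ge1$ if we are given numbers $\ell_i>0$ such that*

$$\ell_i\le\|D_ix\|^2=\sum_jd_{ij}|x_j|^2\le\kappa\ell_i\qquad\text{for all }i\in\mathcal I.$$

*In that case we write $N=\kappa n+\|R\|_0$.*

This holds with $R=0$ whenever each $|x_j|^2$ is known within a factor $\kappa$, as it is for voltages in a power network. The definition is weaker than that, since it constrains only weighted sums.

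If a linear map $P$ into a Euclidean space satisfies $\|P(H)\|=\|H\|_S$ on a subspace, then the random functionals $\langle M_r,\cdot\rangle$ and $\langle g,P(\cdot)\rangle$ have the same law on that subspace. For subsets $T$ of it, we therefore have

$$w_S(T):=\mathbb E\sup_{H\in T}\langle M_1,H\rangle=w(P(T)).$$

The following standard estimate reduces error correction to a bound on this width.

**Lemma 2** *Let $0\in T\subset\{H:\|H\|_S\le1\}$. With probability at least $1-e^{-n}$, every $H\in T$ and every admissible $\eta$ satisfy*

$$\|\eta-\mathcal A(H)\|_1-\|\eta\|_1\ \ge\ c_\beta m\|H\|_S-C\sqrt m\,\big(w_S(T)+\sqrt n\big).$$

**Proof** See Appendix B. ∎

## 3. Conic Optimization Methods

### 3.1 A Relaxation with One Matrix Inequality per Node

For $W\in\mathbb H^n$ and $i\in\mathcal I$, define

$$w_i=D_iWe_i,\qquad W_i=D_iWD_i,$$

so that $\|W\|_S^2=\|W\|_R^2+\sum_i\|w_i\|^2$. If $W$ has rank one, then $w_i$ lies in the range of $W_i$, which is at most one-dimensional. We impose a convex form of this alignment, using a variable $q_i$ that stands for $\|w_i\|^2$.

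Let $\mathcal K$ be the set of pairs $(W,q)$ such that $W\succeq0$ and, for all $i\in\mathcal I$,

$$\ell_iW_{ii}\le q_i,\qquad\operatorname{tr}W_i\le\kappa\ell_i, \tag{3a}$$

$$\begin{bmatrix}q_i&w_i^*\\ w_i&I-\dfrac{(\operatorname{tr}W_i)I-W_i}{\kappa\ell_i}\end{bmatrix}\succeq0. \tag{3b}$$

**Lemma 3** *Every $(W,q)\in\mathcal K$ satisfies $q_i\ge\|w_i\|^2$. Under Definition 1, $(X,q^\star)\in\mathcal K$ for $q_i^\star=\|D_iXe_i\|^2$.*

**Proof** For the first claim, test (3b) on $(1,-w_i)$ and use $(\operatorname{tr}W_i)I-W_i\succeq0$. For the second, put $v=D_ix$. Then $q_i^\star=|x_i|^2\|v\|^2$, and (3a) follows from Definition 1. The lower right block of (3b) dominates $vv^*/\|v\|^2$. Hence the whole matrix dominates $zz^*$, where $z=(x_i\|v\|,\ v/\|v\|)$. ∎

Given an estimate $\hat W$, define the relaxed squared distance

$$Q_{\hat W}(W,q)=\|W-\hat W\|_S^2+\sum_{i\in\mathcal I}\big(q_i-\|w_i\|^2\big).$$

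The terms $\|w_i\|^2$ cancel, so $Q_{\hat W}$ is $\|W\|_R^2$ plus an affine function. In particular, it is convex. Lemma 3 gives $Q_X(W,q)\ge\|W-X\|_S^2$ on $\mathcal K$, and expanding the square gives

$$Q_{\hat W}(W,q)-Q_{\hat W}(X,q^\star)=Q_X(W,q)+2\langle W-X,\,X-\hat W\rangle_S. \tag{4}$$

> **Algorithm 1**
>
> **Input:** the data, the numbers $\ell_i,\kappa,\beta$, a positive bound $\bar\rho\ge\|X\|_S$, and a bound $\bar\omega\ge\|\omega\|_1$.
>
> Set $W^0=0$. For $k=0,1,2,\dots$:
>
> 1. Set $\rho_k=\max\{2^{-k}\bar\rho,\ 32\bar\omega/(c_\beta m)\}$ and $\mu_k=4\rho_k/(c_\beta m)$.
> 2. Find $(W^{k+1},q)\in\mathcal K$ whose value is within $\rho_k^2/4$ of
> $$\inf_{(W,q)\in\mathcal K}\ Q_{W^k}(W,q)+\mu_k\|y-\mathcal A(W)\|_1. \tag{5}$$

Each step is a semidefinite program of polynomial size. Any further convex constraint satisfied by $X$, such as a trace bound, may be added without affecting the analysis. The scheme is a relaxed proximal point method. As in the path-following experiment of Molybog et al. (2020), each output determines the next objective.

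### 3.2 Gaussian Width of the Relaxation

**Lemma 4** *Let $A_1,\dots,A_p\in\mathbb H^n$, let $\mathcal S$ be a nonempty convex set of positive semidefinite matrices, and let $g\in\mathbb R^p$ be standard Gaussian. If $\sum_e\operatorname{tr}(A_eZA_eZ)\le v$ for all $Z\in\mathcal S$, then*

$$\mathbb E\sup_{Z\in\mathcal S}\sum_eg_e\langle A_e,Z\rangle\le2\sqrt{nv}.$$

**Proof** See Appendix A. ∎

The constraints (3) are designed so that the variance parameter $v$ is controlled by $Q_X$. This yields the central estimate of the paper.

**Lemma 5** *Under Definition 1, the set*

$$T=\{0\}\cup\left\{\frac{W-X}{\sqrt{Q_X(W,q)}}\ :\ (W,q)\in\mathcal K,\ Q_X(W,q)>0\right\}$$

*lies in the unit ball of $\|\cdot\|_S$ and satisfies $w_S(T)\le10\sqrt N$.*

**Proof** See Appendix A. ∎

## 4. Main Results

### 4.1 Recovery on Every Profile

**Theorem 6** *Fix any profile $S=D+R$ and any $x\in\mathbb K^n$ whose local energies are known within a factor $\kappa$. Suppose that*

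$$m\ge\frac{C}{c_\beta^2}\big(\kappa n+\|R\|_0\big).$$

*Then, with probability at least $1-e^{-n}$, Algorithm 1 satisfies*

$$\|W^k-X\|_S\le\max\left\{2^{-k}\bar\rho,\ \frac{32\bar\omega}{c_\beta m}\right\}$$

*simultaneously for all $k\ge0$, all admissible $\eta$, and all $\omega$ with $\|\omega\|_1\le\bar\omega$.*

**Proof** For $(W,q)\in\mathcal K$, write $H=W-X$, $h=\|H\|_S$ and $V=Q_X(W,q)$. By Lemmas 2 and 5, the following holds with probability at least $1-e^{-n}$ for all such pairs and all admissible $\eta$:

$$\|\eta-\mathcal A(H)\|_1-\|\eta\|_1\ge c_\beta mh-\Lambda\sqrt{mV},\qquad\Lambda=C\sqrt N. \tag{6}$$

For $V>0$, this is Lemma 2 applied to $H/\sqrt V$ and the admissible vector $\eta/\sqrt V$. For $V=0$, both sides vanish.

We prove $\|W^k-X\|_S\le\rho_k$ by induction. The case $k=0$ holds by assumption. Write $\rho=\rho_k$ and $\mu=\mu_k$, and let $(W,q)$ be the point found in step $k$. Compare it with the feasible point $(X,q^\star)$. By (4), (6) and the triangle inequality,

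$$\frac{\rho^2}{4}\ge V-2\rho h+\mu\big(c_\beta mh-\Lambda\sqrt{mV}-2\bar\omega\big).$$

We have $\mu c_\beta m=4\rho$ and $\mu\Lambda\sqrt{mV}-V\le\mu^2\Lambda^2m/4$. Therefore

$$2\rho h\le\frac{\rho^2}4+\frac{4\rho^2\Lambda^2}{c_\beta^2m}+\frac{8\rho\bar\omega}{c_\beta m}.$$

The second term is at most $\rho^2/2$ once $m\ge8\Lambda^2/c_\beta^2$. The third is at most $\rho^2/4$ by the definition of $\rho_k$. Thus $h\le\rho_k/2\le\rho_{k+1}$. ∎

With $R=0$ and fixed $\kappa$ and $\beta$, the theorem uses $O(n)$ measurements. This order is optimal whenever the pattern contains the diagonal, since the diagonal of $X$ already has $n$ free parameters.

When the pattern determines $x$ up to a global phase, the iteration can be stopped after finitely many steps and completed by one solve of (2).

**Proposition 7** *In Theorem 6, suppose also that $\bar\omega=0$, all $s_{ii}$ are positive, the graph of $S$ is connected, and $x$ has no zero entry. Define $\hat x^k$ by taking magnitudes from the diagonal of $W^k$ and relative phases from its entries on a spanning tree. With probability at least $1-2e^{-n}$, for all sufficiently large $k$, the matrix $X$ is the unique solution of (2) with*

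$$M=I-\frac{\hat x^k(\hat x^k)^*}{\|\hat x^k\|^2},\qquad\mu=\Big(2\sum_r\|M_r\|_2\Big)^{-1}.$$

**Proof** See Appendix B. ∎

In the experiments of Molybog et al. (2020), the state is a random unit vector. For a uniformly distributed state, the local energies can be predicted from the profile alone. Put $K=\lceil96\log n\rceil$ for $n\ge2$, and call row $i$ *concentrated* if $\max_js_{ij}>\frac1K\sum_js_{ij}$.

**Corollary 8** *Let $x$ be uniform on the unit sphere and independent of the matrices, and let $S$ have $n'$ concentrated rows. There are inputs $D,R,\ell_i,\kappa,\bar\rho$, depending only on $S$, for which the conclusion of Theorem 6 holds with probability at least $1-e^{-n}-4n^{-2}$ whenever*

$$m\ge Cc_\beta^{-2}(n+n'\log n).$$

**Proof** See Appendix B. ∎

Thus $O(n\log n)$ measurements suffice on every profile without prior knowledge. For standard normal entries on a graph of minimum degree at least $2K$, the count is $O(n)$.

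The relaxation also applies when the entries are observed directly, with noise levels that vary across the network.

**Corollary 9** *Assume Definition 1. Suppose that we observe $Y_{ij}=X_{ij}+\sigma(M_1)_{ij}/s_{ij}$ for all pairs with $s_{ij}>0$, where $M_1$ is unobserved. Any minimizer $(W,q)$ of $Q_Y$ over $\mathcal K$ satisfies*

$$\mathbb E\|W-X\|_S^2\le C\sigma^2N.$$

**Proof** Let $V=Q_X(W,q)$ and $\zeta=\sup_{H\in T}\langle M_1,H\rangle$, with $T$ as in Lemma 5. By (4),

$$V\le2\sigma\langle M_1,W-X\rangle\le2\sigma\zeta\sqrt V.$$

Hence $V\le4\sigma^2\zeta^2$. The Gaussian Poincaré inequality and Lemma 5 give $\mathbb E\zeta^2\le100N+1$. ∎

For phase synchronization, where $|x_i|=1$, we may take $\kappa=1$ and $R=0$. The squared error on the edges is then $O(\sigma^2n)$ on every weighted graph and at every noise level.

### 4.2 Known Magnitudes

Let $\mathbb K=\mathbb R$, and suppose that each $|x_i|$ is known exactly. Put

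$$\mathcal E=\{W\succeq0:W_{ii}=x_i^2\text{ for all }i\}.$$

The trace is constant on $\mathcal E$, so a trace penalty has no effect. It turns out that neither a penalty nor an iteration is needed.

**Theorem 10** *Let $S$ be any profile and let $x\in\mathbb R^n$.*

- *If $t>0$ and $m\ge(2\sqrt n+t)^2+1$, then with probability at least $1-e^{-t^2/2}$, every $W\in\mathcal E$ with $\mathcal A(W)=\mathcal A(X)$ agrees with $X$ on the pattern.*
- *If $\omega=0$ and $m\ge Cn/c_\beta^2$, then with probability at least $1-e^{-n}$, for all admissible $\eta$, every minimizer of $\|y-\mathcal A(W)\|_1$ over $\mathcal E$ agrees with $X$ on the pattern.*

**Proof** Let $W\in\mathcal E$ and $H=W-X$, so that $H$ has zero diagonal. If $x_ix_j=0$, then $H_{ij}=0$. Otherwise,

$$H_{ij}=-\tfrac12x_ix_j\,b_{ij}^TWb_{ij},\qquad b_{ij}=e_i/x_i-e_j/x_j.$$

Define $P(H)=\big(-\operatorname{sign}(x_ix_j)\sqrt{2s_{ij}}\,H_{ij}\big)_{i<j}$, with $\operatorname{sign}0=1$. Then $\|P(H)\|=\|H\|_S$, and each coordinate of $P(H)$ has the form $\langle A_{ij},W\rangle$ for a fixed $A_{ij}\succeq0$. By Lemma 11 below, the normalized errors $H/\|H\|_S$, together with $0$, have width at most $2\sqrt n$.

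The second claim now follows from Lemma 2 and scaling. For the first, we use the theorem of Gordon (1988). If $T$ is a subset of the unit sphere and $G$ is a standard Gaussian matrix with $m$ rows, then

$$\inf_{h\in T}\|Gh\|\ge\frac{m}{\sqrt{m+1}}-w(T)-t$$

with probability at least $1-e^{-t^2/2}$. The right side is positive because $m/\sqrt{m+1}>\sqrt{m-1}$. ∎

**Lemma 11** *For positive semidefinite $A_1,\dots,A_p\in\mathbb H^n$, let*

$$\mathcal C=\{(\langle A_e,Z\rangle)_{e\le p}:Z\succeq0\}.$$

*The intersection of $\mathcal C$ with the unit ball has Gaussian width at most $2\sqrt n$, whatever the value of $p$. Over $\mathbb R$, the constant $2$ is best possible.*

**Proof** Since $Z^{1/2}A_eZ^{1/2}\succeq0$, we have $\operatorname{tr}(A_eZA_eZ)\le\langle A_e,Z\rangle^2$. Apply Lemma 4 with $v=1$ to the convex set $\{Z\succeq0:\sum_e\langle A_e,Z\rangle^2\le1\}$.

For sharpness, let $a\in\mathbb R^n$ be standard Gaussian. By Carathéodory's theorem, there are finitely many vectors $a_e$ such that, for all symmetric $Z$,

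$$\sum_e(a_e^TZa_e)^2=\mathbb E(a^TZa)^2=(\operatorname{tr}Z)^2+2\|Z\|_F^2.$$

With $A_e=a_ea_e^T$, the process $\sum_eg_e\langle A_e,Z\rangle$ has the law of $\gamma\operatorname{tr}Z+\langle G,Z\rangle$. Here $\gamma$ is standard normal and $G$ is an independent GOE matrix with off-diagonal variance one.

Let $k=\lceil\sqrt n\rceil$, and take $Z$ to be $1/k$ times the projector onto the top $k$ eigenvectors of $G$. Its image in $\mathcal C$ has norm $\sqrt{1+2/k}$. By the semicircle law, the process at $Z$ is at least $(2-o(1))\sqrt n$ with probability tending to one. The supremum is always nonnegative, so its expectation is at least $(2-o(1))\sqrt n$. ∎

The second-order cone relaxation behaves differently. Suppose that $x$ has no zero entry and the pattern has $|E|$ edges. With the diagonal fixed, the $2\times2$ constraints define a box on the edge variables, and $X$ is a vertex of it. The probability that $m$ error-free measurements identify this vertex is $\mathbb P\{\mathrm{Bin}(|E|-1,\frac12)<m\}$ (Wendel, 1962; Donoho and Tanner, 2010). That relaxation therefore needs about $|E|/2$ measurements, while the semidefinite one needs at most about $4n$.

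## 5. Limits of a Single Penalized Program

On the full pattern, (2) recovers the state from $O(n)$ error-free measurements with $M=I$ and $\mu$ large. One might expect that a suitable $M$ does the same on every pattern. This is false, even with very accurate prior knowledge.

Let $n=2p$. Take real matrices with standard normal entries on the diagonal and on the complete bipartite graph between the first and last $p$ coordinates. For $0<\varepsilon<1$, consider the states

$$\mathcal X_\varepsilon=\{(\mathbf1,\mathbf1)\}\cup\big\{(\mathbf1+\varepsilon u,\mathbf1),\ (\mathbf1,\mathbf1+\varepsilon u):u\in\{\pm1\}^p\big\}.$$

**Theorem 12** *There is an absolute constant $c>0$ such that, if $n\le m\le c\,\varepsilon^4n^2$, the following holds with probability at least $1-2e^{-m}$. For every symmetric $M$ and every $\mu\ge0$, possibly depending on the measurement matrices, there is a state $x\in\mathcal X_\varepsilon$ for which $xx^T$ is not the unique solution of (2) with error-free data.*

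**Proof** See Appendix C. ∎

The conclusion also holds for the second-order cone version, whose feasible set is larger. For comparison, Theorem 6 applies to this family with $\kappa=(1+\varepsilon)^2/(1-\varepsilon)^2$. The family has $2^{p+1}+1$ members. By a union bound, for fixed $\varepsilon$, Algorithm 1 converges for all of them with high probability from the same $O(n)$ measurement matrices.

## 6. Conclusion

Once the local energies of the state are known within a constant factor, conic optimization solves Gaussian quadratic regression from $O(n)$ measurements on every sparsity pattern. It tolerates the same fractions of errors as linear $\ell_1$ decoding. A single penalized semidefinite program of the form (2) can require $\Omega(n^2)$ measurements for the same task.

Two questions remain open. We do not know whether the logarithm in Corollary 8 can be removed. We also do not know whether an efficient method can handle every state on every pattern with nearly linearly many measurements and no prior knowledge.

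## Appendix A.

**Proof of Lemma 4** Exhaust a countable dense subset of $\mathcal S$ by finite sets and take their convex hulls. By monotone convergence, it suffices to treat compact $\mathcal S\ne\{0\}$. The range of a relative interior point contains the range of every member of $\mathcal S$. Compressing all matrices to that range does not increase $n$ and changes neither $\langle A_e,Z\rangle$ nor $\operatorname{tr}(A_eZA_eZ)$. We may therefore assume that $\mathcal S$ contains a positive definite matrix.

Fix $\tau>0$ and write $A(g)=\sum_eg_eA_e$. Let $Z(g)\succ0$ be the unique maximizer over $\mathcal S$ of

$$\langle A(g),Z\rangle+\tau\log\det Z.$$

With $Z=Z(g)$, the optimality condition is

$$\langle A(g)+\tau Z^{-1},Z'-Z\rangle\le0\qquad\text{for all }Z'\in\mathcal S. \tag{7}$$

Since $\langle Z^{-1},Z'\rangle\ge0$, it follows that

$$\sup_{Z'\in\mathcal S}\langle A(g),Z'\rangle\le\langle A(g),Z(g)\rangle+\tau n. \tag{8}$$

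Now put $Z'=Z(g')$, $\Delta=Z'-Z$ and $B=A(g'-g)$. Add the conditions (7) at $g$ and $g'$, and use $Z^{-1}-Z'^{-1}=Z^{-1}\Delta Z'^{-1}$. Together with the Cauchy–Schwarz inequality, this gives

$$\tau\|Z^{-1/2}\Delta Z'^{-1/2}\|_F^2\le\langle B,\Delta\rangle\le\|Z^{1/2}BZ'^{1/2}\|_F\,\|Z^{-1/2}\Delta Z'^{-1/2}\|_F.$$

As $\mathcal S$ is bounded, the map $g\mapsto Z(g)$ is Lipschitz. The same two inequalities show that $\langle B,\Delta\rangle\le\tau^{-1}\operatorname{tr}(BZBZ')$. Letting $g'$ tend to $g$ along coordinate $e$ gives, almost everywhere,

$$\frac{\partial}{\partial g_e}\langle A_e,Z(g)\rangle\le\frac1\tau\operatorname{tr}\big(A_eZ(g)A_eZ(g)\big).$$

Gaussian integration by parts now yields $\mathbb E\langle A(g),Z(g)\rangle\le v/\tau$. By (8), the expected supremum is at most $v/\tau+\tau n$. Optimize over $\tau$. ∎

**Proof of Lemma 5** The inclusion in the unit ball follows from Lemma 3. Use the map

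$$P(H)=\Big((\sqrt{r_{ij}}\,H_{ij})_{r_{ij}>0},\ (D_iHe_i)_{i\in\mathcal I}\Big),$$

which satisfies $\|P(H)\|=\|H\|_S$. Put $v_i=D_ix\ne0$ and $\xi_i=D_iXe_i=\bar x_iv_i$. Let $\Pi_i$ be the orthogonal projector onto $\{z\in\mathbb K^n:v_i^*z=0\}$.

*Step 1: a low-dimensional part.* Let $L$ be the subspace in which the coordinates indexed by $R$ are arbitrary and the $i$-th block lies in $\mathbb Kv_i$. Its real dimension is at most $2(n+\|R\|_0)\le2N$. The projection of $P(T)$ onto $L$ therefore has width at most $\sqrt{2N}$. The projection of $P(W-X)$ onto $L^\perp$ is $(\Pi_iw_i)_{i\in\mathcal I}$.

*Step 2: consequences of the constraints.* Fix $(W,q)\in\mathcal K$ with $V=Q_X(W,q)>0$, and define

$$V_i=q_i-2\langle\xi_i,w_i\rangle+\|\xi_i\|^2,\qquad a_i=\operatorname{tr}(\Pi_iW_i).$$

Then $\sum_iV_i\le V$. Testing (3b) on $(1,-\xi_i)$ gives the first inequality below, and (3a) gives the second:

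$$\|\xi_i\|^2a_i\le\kappa\ell_iV_i,\qquad a_i\le\kappa\ell_i. \tag{9}$$

Since $\|w_i\|\le\sqrt{q_i}$, we also have $V_i\ge(\sqrt{q_i}-\|\xi_i\|)^2$. With (3a), this gives

$$\sqrt{\ell_iW_{ii}}\le\|\xi_i\|+\sqrt{V_i}. \tag{10}$$

Write $W=UU^*$ and $u_i=U^*e_i$, so that $\|u_i\|^2=W_{ii}$. By (10), we can split $u_i=u_i'+u_i''$ with

$$\ell_i\|u_i'\|^2\le\|\xi_i\|^2,\qquad\ell_i\|u_i''\|^2\le V_i.$$

Consequently,

$$\frac{\Pi_iw_i}{\sqrt V}=\Pi_iD_i\,\frac U{\sqrt V}\,u_i'+\Pi_iD_i\,U\,\frac{u_i''}{\sqrt V}. \tag{11}$$

*Step 3: two convex sets that do not depend on $V$.* For $Z\in\mathbb H^{2n}$ with $n\times n$ blocks $Z^{11},Z^{12},Z^{22}$, define the linear maps

$$\mathcal L(Z)=(\Pi_iD_iZ^{12}e_i)_{i\in\mathcal I},\qquad a_i(Z)=\operatorname{tr}(\Pi_iD_iZ^{11}D_i),\qquad b_i(Z)=Z^{22}_{ii}.$$

Consider the convex sets

$$\mathcal S_1=\Big\{Z\succeq0:\ \ell_ib_i(Z)\le\|\xi_i\|^2\ \ \forall i\in\mathcal I,\quad\sum_i\|\xi_i\|^2a_i(Z)/\ell_i\le\kappa\Big\},$$

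$$\mathcal S_2=\Big\{Z\succeq0:\ a_i(Z)\le\kappa\ell_i\ \ \forall i\in\mathcal I,\quad\sum_i\ell_ib_i(Z)\le1\Big\}.$$

On both sets, $\sum_ia_i(Z)b_i(Z)\le\kappa$.

Let $U'$ and $U''$ have rows $u_i'^*$ and $u_i''^*$ for $i\in\mathcal I$, and zero rows otherwise. By (9) and $\sum_iV_i\le V$,

$$Z_1=\begin{bmatrix}U/\sqrt V\\U'\end{bmatrix}\begin{bmatrix}U/\sqrt V\\U'\end{bmatrix}^*\in\mathcal S_1,\qquad Z_2=\begin{bmatrix}U\\U''/\sqrt V\end{bmatrix}\begin{bmatrix}U\\U''/\sqrt V\end{bmatrix}^*\in\mathcal S_2.$$

The vector with blocks (11) equals $\mathcal L(Z_1)+\mathcal L(Z_2)$. Hence the projection of $P(T)$ onto $L^\perp$ lies in $\mathcal L(\mathcal S_1)+\mathcal L(\mathcal S_2)$.

*Step 4: applying Lemma 4.* Let $\phi$ range over the vectors $e_j$, and also over $\sqrt{-1}\,e_j$ in the complex case. The real coordinates of $\mathcal L(Z)$ are

$$\operatorname{Re}(z^*Zz')=\langle A,Z\rangle,\qquad z=(D_i\Pi_i\phi,0),\quad z'=(0,e_i),\quad A=\tfrac12(zz'^*+z'z^*).$$

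For each of them,

$$\operatorname{tr}(AZAZ)=\|Z^{1/2}AZ^{1/2}\|_F^2\le(z^*Zz)(z'^*Zz').$$

Summing over $\phi$ and $i$ gives at most $2\sum_ia_i(Z)b_i(Z)\le2\kappa$. Lemma 4, for matrices of order $2n$, bounds the width of each set $\mathcal L(\mathcal S_j)$ by $4\sqrt{\kappa n}$. Altogether,

$$w_S(T)\le\sqrt{2N}+8\sqrt{\kappa n}\le10\sqrt N.\qquad∎$$

## Appendix B.

We use the matrix deviation inequality of Schechtman (2006), in the form of Vershynin (2018, Theorem 11.1.5), combined with Gaussian concentration. Let $G$ be a standard Gaussian matrix, let $T$ be a subset of the unit ball containing $0$, and let $f$ be a seminorm with $f(z)\le b\|z\|$. For every $t>0$, with probability at least $1-e^{-t}$,

$$\sup_{h\in T}|f(Gh)-\mathbb Ef(Gh)|\le Cb\big(w(T)+\sqrt t\big). \tag{12}$$

**Proof of Lemma 2** For adaptive errors, let $\varphi(z)$ be the sum of the $\lfloor\beta m\rfloor$ largest values $|z_r|$. For oblivious locations, let $\varphi(z)=\|z_{\mathcal B}\|_1$. In both cases, every admissible $\eta$ satisfies

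$$\|\eta-z\|_1-\|\eta\|_1\ge\|z\|_1-2\varphi(z).$$

For a standard Gaussian $g\in\mathbb R^m$, we claim that $\mathbb E(\|g\|_1-2\varphi(g))\ge c_\beta m$. This is immediate in the oblivious case. In the adaptive case, it follows from

$$\varphi(g)\le\beta m\theta+\sum_r(|g_r|-\theta)_+,$$

whose right side has expectation $m\sqrt{2/\pi}\,e^{-\theta^2/2}$.

Both $\|\cdot\|_1$ and $\varphi$ are seminorms bounded by $\sqrt m\,\|\cdot\|$. Represent $\mathcal A(H)$ as $GP(H)$, and apply (12) to each seminorm with $t=n+1$. ∎

**Proof of Proposition 7** Let $\mathcal T=\{xh^*+hx^*:h\in\mathbb K^n\}$. Suppose that $H=xh^*+hx^*$ vanishes on the pattern. The diagonal entries force each $h_i/x_i$ to have zero real part. The edges then force these ratios to be equal, so $H=0$. Hence there is $\alpha>0$ with $\|H\|_S\ge\alpha\|H\|_F$ on $\mathcal T$.

The unit $\|\cdot\|_S$-ball of $\mathcal T$ has width at most $\sqrt{2n}$. By Lemma 2 and scaling, with probability at least $1-e^{-n}$,

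$$\|\eta-\mathcal A(H)\|_1-\|\eta\|_1\ge\tfrac12c_\beta m\alpha\|H\|_F\qquad\text{for all }H\in\mathcal T.$$

Put $\Pi=I-xx^*/\|x\|^2$ and $\delta=\|M-\Pi\|_F$. For $W\succeq0$, write $W-X=H+Z$ with $H\in\mathcal T$ and $Z=\Pi W\Pi\succeq0$. Then

$$\langle M,W-X\rangle\ge\operatorname{tr}Z-\delta(\|H\|_F+\operatorname{tr}Z),\qquad\mu\|\mathcal A(Z)\|_1\le\tfrac12\operatorname{tr}Z.$$

The objective of (2) at $W$ therefore exceeds its value at $X$ by at least

$$\big(\tfrac12-\delta\big)\operatorname{tr}Z+\big(\tfrac12\mu c_\beta m\alpha-\delta\big)\|H\|_F.$$

By Theorem 6, the diagonal and tree entries of $W^k$ converge geometrically to those of $X$, which are nonzero. Thus $\delta\to0$ geometrically, and both coefficients are positive for all large $k$. ∎

**Proof of Corollary 8** In each concentrated row, obtain $d_{ij}$ by capping $s_{ij}$ at the $K$-th largest entry of that row, taken to be zero if $K>n$. Leave the other rows unchanged. Then $\|R\|_0\le Kn'$, and every nonzero row of $D$ satisfies $\max_jd_{ij}\le\frac1K\sum_jd_{ij}$. If $D=0$, Definition 1 is vacuous. Otherwise $K\le n$.

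Write $x=\gamma/\|\gamma\|$, where $\gamma$ has independent standard real or complex Gaussian entries. For nonnegative weights $\pi_j$ that sum to one and are at most $1/K$, Laurent and Massart (2000, Lemma 1) give

$$\mathbb P\Big\{\Big|\sum_j\pi_j|\gamma_j|^2-1\Big|\ge2\sqrt{t/K}+2t/K\Big\}\le2e^{-t}.$$

For $t=K/32$, the deviation is below $1/2$ and the probability is at most $2n^{-3}$. Apply this to each normalized nonzero row of $D$ and to the uniform weights. With probability at least $1-4n^{-2}$, Definition 1 holds with

$$\ell_i=\frac1{3n}\sum_jd_{ij},\qquad\kappa=9.$$

Finally, $\|X\|_S^2\le\max_{i,j}s_{ij}$ supplies $\bar\rho$. Apply Theorem 6 conditionally on $x$. ∎

## Appendix C.

**Proof of Theorem 12** For $\lambda\in\mathbb R^m$, let $\delta(\lambda)\in\mathbb R^n$ be the diagonal of $\mathcal A^*\lambda=\sum_r\lambda_rM_r$, and let $B(\lambda)$ be its off-diagonal $p\times p$ block.

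A standard Gaussian $p\times p$ matrix $B$ satisfies $\|B\|_F^2\le\|B\|_*\|B\|_2$. Hence

$$\mathbb E\|B\|_*\ge\frac{(\mathbb E\|B\|_F)^2}{\mathbb E\|B\|_2}\ge\frac{p^2-1}{2\sqrt p}.$$

Apply (12) on the unit ball of $\mathbb R^m$ with $t=m$, once to the $\ell_1$ norm and once to the nuclear norm. If $c$ is small enough, then with probability at least $1-2e^{-m}$, all $\lambda$ satisfy

$$\|\delta(\lambda)\|_1\le C\sqrt{nm}\,\|\lambda\|,\qquad\|B(\lambda)\|_*\ge\tfrac14p^{3/2}\|\lambda\|.$$

Decreasing $c$ if necessary, we obtain

$$\|\delta(\lambda)\|_1\le\vartheta\|B(\lambda)\|_*\quad\text{for all }\lambda,\qquad\vartheta=C\sqrt m/n<\varepsilon^2/16. \tag{13}$$

We also use that every positive semidefinite block matrix satisfies $2\|H_{12}\|_*\le\operatorname{tr}H$.

Suppose that some pair $(M,\mu)$ recovers every state in $\mathcal X_\varepsilon$ uniquely. The objective of (2) is finite and convex. Its optimality conditions give, for each such $x$, a vector $\lambda_x$ with

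$$H_x=M+\mathcal A^*\lambda_x\succeq0,\qquad H_xx=0.$$

Put $x^0=(\mathbf1,\mathbf1)$ and $H=H_{x^0}$. Fix $x=(a,b)\in\mathcal X_\varepsilon$ and let $\lambda=\lambda_x-\lambda_{x^0}$, so that $H_x=H+\mathcal A^*\lambda$. Then

$$2\|B(\lambda)\|_*\le\operatorname{tr}H+\operatorname{tr}H_x\le2\operatorname{tr}H+\vartheta\|B(\lambda)\|_*.$$

It follows that $\|B(\lambda)\|_*\le2\operatorname{tr}H$, and so $\|\delta(\lambda)\|_1\le2\vartheta\operatorname{tr}H$.

Multiply $H_xx=0$ on the left by $(a,-b)^T$. The off-diagonal blocks cancel, and the diagonal blocks of $H_x-H$ are diagonal matrices. Therefore

$$\Psi(x):=a^TH_{11}a-b^TH_{22}b\quad\text{satisfies}\quad|\Psi(x)|\le\|x\|_\infty^2\|\delta(\lambda)\|_1\le8\vartheta\operatorname{tr}H.$$

Also $\Psi(x^0)=0$. Averaging over $u\in\{\pm1\}^p$ gives

$$\mathbb E_u\Psi(\mathbf1+\varepsilon u,\mathbf1)=\varepsilon^2\operatorname{tr}H_{11},\qquad\mathbb E_u\Psi(\mathbf1,\mathbf1+\varepsilon u)=-\varepsilon^2\operatorname{tr}H_{22}.$$

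Thus $\varepsilon^2\operatorname{tr}H\le16\vartheta\operatorname{tr}H$, and (13) forces $H=0$. Then $M=-\mathcal A^*\lambda_{x^0}$, so the objective of (2) depends on $W$ only through $\mathcal A(W)$.

No matrix $\mathcal A^*\lambda$ is positive definite. If one were, then

$$2\|B(\lambda)\|_*\le\operatorname{tr}\mathcal A^*\lambda\le\vartheta\|B(\lambda)\|_*$$

would force its trace to vanish. Separating the range of $\mathcal A^*$ from the positive definite cone gives a nonzero $Z\succeq0$ with $\mathcal A(Z)=0$. The matrix $x^0(x^0)^T+Z$ is then a second solution for the state $x^0$, a contradiction. ∎
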